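# A short proof of unimodality for a weighted perimeter–area functional

Claude

*Autonomous unpublished manuscript*

**Abstract:** Désidéri and Zolésio (2005) studied the functional $\mathcal J=p^\alpha/\mathcal A$, where $p$ and $\mathcal A$ are the weighted length and area of a planar arc whose increasing abscissa is held fixed. Their main theorem states that, for $\alpha>1$, a stationary point is unique and is the global minimizer. We derive it from one observation: $\mathcal J^{1/(\alpha-1)}$ is strictly convex. The proof uses only the triangle inequality and Hölder's inequality for two terms. It also gives their convexity theorem for $\alpha\ge2$, and shows that $\mathcal J$ is not convex for $1<\alpha<2$, a question they left open. Finally, we revisit their inverse problem for unimodal arcs, with a $\mathcal C^1$ weight if the arc is $\mathcal C^3$, and an integrable weight if it is only $\mathcal C^2$.

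**Keywords:** shape optimization, calculus of variations, convexity, inverse problems.

## 1. Motivation

The functional $\mathcal J$ was introduced by Désidéri and Zolésio (2005), hereafter DZ, as a geometrical model of airfoil design. Its usefulness rests on their Theorem 3.3, which excludes spurious stationary points. Their proof computes the Hessian through several integrations by parts and a cancellation identity, then applies a mountain-pass argument on a segment. We know of no other published proof. In an appendix, DZ also look for an increasing function $f$ that makes $f(\mathcal J)$ convex, without reaching a conclusion. We show that a power of $\mathcal J$ is convex, so that no derivative of $p$ needs to be computed.

The ingredients are classical. Strict convexity of the length is Theorem 3.1 of DZ, and it drives the isoperimetric arguments of Talenti (1993) and Alama, Bronsard and Vriend (2023). Bector (1968) proved that the square of a nonnegative convex function divided by a positive concave one is convex, which corresponds to $\alpha=2$. For other exponents, the underlying fact is the convexity of the perspective of a power (Boyd and Vandenberghe, 2004, §3.2.6). Our contribution is to apply it to $\mathcal J$, with the exponent that turns out to be sharp.

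Fractional programming (Dinkelbach, 1967; Mangasarian, 1969) would also lead to the theorem, through the pseudoconvexity of a convex-to-affine ratio. The argument below needs neither generalized convexity nor an auxiliary functional attached to the stationary point, and it yields convexity and unimodality together.

## 2. Variational problem and stationary points

Fix a strictly increasing function $x\in\mathcal C^1([0,1])$ with $x(0)=0$ and $x(1)=1$. Its derivative may vanish, as it does at the leading edge of an airfoil. Fix also an integrable weight $\omega$, positive almost everywhere, and a number $\alpha>0$. For $y\in\mathcal C^1([0,1])$, set

$$
p(y)=\int_0^1\sqrt{x'^2+y'^2}\;\omega\,dt,\qquad \mathcal A(y)=\int_0^1 y\,x'\,\omega\,dt .
\tag{1}
$$

Then $p>0$, and $\mathcal A$ is linear. Let $K$ be any convex subset of the convex cone

$$
K^*=\{\,y\in\mathcal C^1([0,1]) : y(0)=y(1)=0,\ \mathcal A(y)>0\,\}.
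$$

The functional to be minimized over $K$ is

$$
\boxed{\ \mathcal J(y)=\frac{p(y)^\alpha}{\mathcal A(y)}\ }
\tag{2}
$$

In DZ, $K$ consists of the nonnegative functions of $H^2(0,1)\subset\mathcal C^1([0,1])$ that vanish at both ends. We omit the zero function, at which $\mathcal J$ is undefined.

**Definition 2.1.** A point $z\in K$ is *stationary* if, for every $y\in K$, the function $\lambda\mapsto\mathcal J\big(z+\lambda(y-z)\big)$ has a nonnegative right derivative at $\lambda=0$.

This includes every point at which the first variation vanishes, which is the notion used in DZ.

## 3. Convexity and unimodality

The whole proof of the main theorem is contained in Sections 3.1–3.3.

### 3.1. The weighted length

Let $y_0\ne y_1$ belong to $K$, and let $y=\lambda_0y_0+\lambda_1y_1$, where $\lambda_0,\lambda_1>0$ and $\lambda_0+\lambda_1=1$. By the triangle inequality in $\mathbb R^2$,

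$$
|(x',y')|\le\lambda_0\,|(x',y_0')|+\lambda_1\,|(x',y_1')| .
$$

Since $y_0$ and $y_1$ are distinct and agree at $t=0$, their derivatives differ throughout some interval. Since $x$ is strictly increasing, $x'>0$ on a subinterval. There the two vectors on the right are not parallel, so the inequality is strict. Integrating against $\omega$ gives

$$
p(y)<\lambda_0\,p(y_0)+\lambda_1\,p(y_1).
\tag{3}
$$

### 3.2. A convex power of the functional

Let $\alpha>1$, and put $\theta=1/\alpha\in(0,1)$ and $\mathcal F=\mathcal J^{1/(\alpha-1)}$. Then (2) reads

$$
p=\mathcal A^{\theta}\,\mathcal F^{1-\theta}.
$$

Write $\mathcal A_i=\mathcal A(y_i)$ and $\mathcal F_i=\mathcal F(y_i)$. Applying (3), and then Hölder's inequality to the sum over $i=0,1$, we obtain

$$
\boxed{\ \mathcal A(y)^{\theta}\mathcal F(y)^{1-\theta}
<\sum_i\lambda_i\,\mathcal A_i^{\theta}\mathcal F_i^{1-\theta}
\le\Big(\sum_i\lambda_i\mathcal A_i\Big)^{\theta}\Big(\sum_i\lambda_i\mathcal F_i\Big)^{1-\theta}\ }
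\tag{4}
$$

By linearity, $\sum_i\lambda_i\mathcal A_i=\mathcal A(y)$. This factor cancels, leaving $\mathcal F(y)<\lambda_0\mathcal F_0+\lambda_1\mathcal F_1$. We have proved:

**Theorem 3.1.** *For every $\alpha>1$, the functional $\mathcal J^{1/(\alpha-1)}$ is strictly convex on $K$.*

### 3.3. Unimodality

Let $z$ be stationary, and let $y\in K$, $y\ne z$. The function $\lambda\mapsto\mathcal F\big(z+\lambda(y-z)\big)$ is strictly convex on $[0,1]$. By the chain rule, its right derivative at $0$ is nonnegative. It is therefore strictly increasing, and so is $\mathcal J$ along the same segment.

In particular, $\mathcal J(y)>\mathcal J(z)$. The point $y$ cannot be stationary as well, since that would give the opposite inequality. This establishes the theorem of DZ:

**Theorem 3.2 (Uniqueness and unimodality).** *Let $\alpha>1$, and suppose that $\mathcal J$ has a stationary point $z\in K$. Then $z$ is its only stationary point and its only global minimizer in $K$. Moreover, $\mathcal J$ is unimodal: it increases strictly along every segment of $K$ issuing from $z$, and so has no other local minimizer.*

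**Remark 3.1.** Since $K$ is an arbitrary convex set, the theorem also applies to Bézier arcs of fixed degree with fixed control abscissas, and under additional convex constraints on the ordinates.

### 3.4. Which powers are convex

**Corollary 3.1.** *Let $\alpha>1$ and $\beta>0$. If $\beta(\alpha-1)\ge1$, then $\mathcal J^\beta$ is strictly convex on $K$. If $\beta(\alpha-1)<1$ and $K$ contains a ray $\{\lambda y:\lambda\ge1\}$, then $\mathcal J^\beta$ is not convex.*

*Proof.* The first assertion follows from Theorem 3.1, because $\mathcal J^\beta=\mathcal F^{\beta(\alpha-1)}$ and $r\mapsto r^q$ is convex and strictly increasing for $q\ge1$. For the second, note that as $\lambda\to\infty$,

$$
\mathcal J(\lambda y)\sim c\,\lambda^{\alpha-1},\qquad c=\frac1{\mathcal A(y)}\Big(\int_0^1|y'|\,\omega\,dt\Big)^{\alpha}>0 .
$$

Thus $\mathcal J(\lambda y)^\beta$ tends to infinity and is $o(\lambda)$. This is impossible for a convex function of $\lambda$, which grows at least linearly once one of its chords has positive slope. ■

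The set considered in DZ is a cone. Taking $\beta=1$, we recover their Theorem 3.2 (strict convexity for $\alpha\ge2$), and find that $\mathcal J$ is never convex on that set for $1<\alpha<2$.

## 4. The Euler–Lagrange equation

Let $z\in K^*$ define a regular arc, meaning that $v=\sqrt{x'^2+z'^2}>0$ on $[0,1]$. Let $u=z'/v$ be the sine of the tangent angle. The Euler–Lagrange equation is

$$
\boxed{\ (\omega u)'+C\,\omega x'=0,\qquad C=\frac{p(z)}{\alpha\,\mathcal A(z)}\ }
\tag{5}
$$

with $\omega u$ understood to be absolutely continuous. For smooth data, division by $-\omega x'$ turns (5) into equation (29) of DZ. Their Corollary 3.1 now follows.

**Corollary 4.1.** *If a regular $z\in K^*$ satisfies (5), then $\alpha>1$, and $z$ is the only stationary point and the only minimizer of $\mathcal J$ in $K^*$.*

*Proof.* For $h\in\mathcal C^1([0,1])$ vanishing at both ends, (5) and an integration by parts give

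$$
\int_0^1\omega u\,h'\,dt=C\,\mathcal A(h).
\tag{6}
$$

The left side is the first variation $\delta p$ in the direction $h$. Hence $\delta\mathcal J/\mathcal J=\alpha\,\delta p/p-\delta\mathcal A/\mathcal A=0$, and $z$ is stationary. Choosing $h=z$, as in equation (108) of DZ, we get

$$
\frac{p(z)}{\alpha}=\int_0^1\frac{z'^2}{v}\,\omega\,dt=p(z)-\int_0^1\frac{x'^2}{v}\,\omega\,dt<p(z).
$$

So $\alpha>1$, and Theorem 3.2 applies. ■

## 5. The inverse problem

Here the arc is prescribed, and $\omega$ and $\alpha$ are to be found.

**Definition 5.1.** A regular arc $(x,z)$ of class $\mathcal C^2$, with $x$ as in Section 2 and $z(0)=z(1)=0$, is *admissible* if there is $t_0\in(0,1)$ such that $z'>0$ on $[0,t_0)$, $z'<0$ on $(t_0,1]$, and $z''(t_0)<0$.

For such an arc, $z>0$ on $(0,1)$, so $z\in K^*$ for every weight. Also $x'(t_0)>0$, and $u$ is a $\mathcal C^1$ function whose only zero, at $t_0$, is simple. We set

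$$
C_0=-\frac{u'(t_0)}{x'(t_0)}=-\frac{z''(t_0)}{x'(t_0)^2}>0 .
$$

**Theorem 5.1.** *Let $(x,z)$ be admissible. There exist a weight $\omega$ and an exponent $\alpha>1$ for which $z$ is the only stationary point and the only minimizer of $\mathcal J$ in $K^*$. The weight can be chosen*

1. *positive and of class $\mathcal C^1$ on $[0,1]$, if $x$ and $z$ are of class $\mathcal C^3$;*
2. *integrable, and positive and of class $\mathcal C^1$ away from $t_0$, in all cases.*

*Proof.* It suffices to solve the differential equation in (5) for $\omega$, with some constant $C>0$. We then define $\alpha=p(z)/(C\mathcal A(z))$ and apply Corollary 4.1.

In case 1, we use the construction of DZ, with $C=C_0$. The $\mathcal C^1$ functions $u'+C_0x'$ and $u$ both vanish at $t_0$, and $u'(t_0)\ne0$. Their quotient therefore extends continuously to $[0,1]$, and a solution is

$$
\omega(t)=\exp\Big(-\int_0^t\frac{u'+C_0x'}{u}\,d\tau\Big).
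$$

In case 2, take any $C>0$ and work with $\sigma=\omega u$, the variable of Remark 5.3 of DZ. Define

$$
\sigma(t)=\exp\Big(-C\int_0^t\frac{x'}{|u|}\,d\tau\Big)\quad(t<t_0),\qquad
\sigma(t)=-\exp\Big(-C\int_t^1\frac{x'}{|u|}\,d\tau\Big)\quad(t>t_0).
$$

Away from $t_0$, the function $\omega=\sigma/u$ is positive and $\mathcal C^1$, and $\sigma'=-C\omega x'$. Both integrals diverge as $t\to t_0$, so $\sigma$ extends continuously by $\sigma(t_0)=0$. Being continuous, monotone, and $\mathcal C^1$ except at one point, $\sigma$ is absolutely continuous. Hence $\omega x'$ is integrable. Since $x'(t_0)>0$, so is $\omega$. ■

**Remark 5.1.** Theorem 5.1 of DZ asserts a positive $\mathcal C^1$ weight for arcs that are only $\mathcal C^2$. Some extra regularity is in fact needed. Let $x=t$, $\tau=t-\frac12$ and $L=1-\ln|\tau|$, and define

$$
u=-\tau\Big(1+\frac1L\Big),\qquad z(t)=\int_0^t\frac{u}{\sqrt{1-u^2}} .
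$$

Then $|u|<1$, $u$ is odd in $\tau$, and $u'=-1-L^{-1}-L^{-2}$ extends continuously to $\tau=0$. The arc is thus admissible, with $C_0=1$. For a positive $\mathcal C^1$ weight, evaluating (5) at $t_0$ forces $C=1$. But $(Lu)'=-L$, so on each side of $t_0$ the weight must be a constant multiple of $L$, which is unbounded.

## 6. Conclusions

The unimodality of $\mathcal J$ for $\alpha>1$ and its convexity for $\alpha\ge2$ both follow from inequality (4). The argument uses only that $p$ is positive and strictly convex, and that $\mathcal A$ is positive and linear. Like the original, Theorem 3.2 assumes that a stationary point exists. The inverse construction supplies one, but existence for a prescribed weight and exponent is not addressed here.

## Appendix. Relation to the earlier convexity test

Theorem 3.1 may seem to conflict with inequality (132) of DZ, according to which a quantity $R+S$ in the second variation of $f(\mathcal J)$ takes negative values. In their notation, with $\eta=1+\mathcal Jf''/f'$, $I=\int_0^1FZ\,dt$ and $\zeta=\int_0^1Z\,dt$, the first line of their (129) gives

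$$
R+S=\eta I^2-\frac1\alpha\Big(I+\frac{\zeta}{\mathcal A}\Big)^2+\frac{\zeta^2}{\mathcal A^2}.
$$

The cross term is $-2I\zeta/(\alpha\mathcal A)$, and the factor $\zeta$ is missing from their expansion (130). For $f(r)=r^{1/(\alpha-1)}$ we have $\eta=1/(\alpha-1)$, and the correct expression is a square:

$$
R+S=\frac1{\alpha(\alpha-1)}\Big(I-\frac{(\alpha-1)\,\zeta}{\mathcal A}\Big)^2\ge0 .
$$

Their idea of convexifying $\mathcal J$ by an increasing function was therefore sound, and (4) carries it out without the second variation.
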